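\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{Relative Smoothness in Trace, With Applications to\\
Online Learning Quantum States and Channel Tomography\\
under Bounded Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a device that probes an unknown quantum state or channel $T$ times and carries $S$ qubits, along with any amount of classical data, from each round to the next.
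Its negative log-likelihood is in general \emph{non-convex}.
We show that a weak form of smoothness relative to the log-determinant function survives, namely smoothness in trace and on average.
This has two consequences.
\begin{enumerate}
\item For online learning $d$-dimensional states with the logarithmic loss, with adversarial measurements and outcomes, the minimax regret is $\tilde{\Theta}(\min\{\sqrt{dT}\,S^{1/4},d^2\})$ whenever $T\geq dS^{3/2}$.
\item For learning a channel with input dimension $d_1$ and output dimension $d_2$ to diamond-norm error $\varepsilon$, the optimal number of queries is $\tilde{\Theta}(n^3/(\varepsilon^2\min\{\sqrt S,n\}))$, where $n=d_1d_2$.
For unrestricted Kraus rank, this determines the memory--query tradeoff asked for by Bravo-Prieto, Gong, and Mele and by Chen and Oufkir.
\end{enumerate}
\end{abstract}

\section{Introduction}

In online learning quantum states with the logarithmic loss, a learner forecasts measurement outcomes and is compared with the best density matrix in hindsight \citep{Lin,Zimmert}.
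A density matrix has about $d^2$ parameters, and generic methods have regret $\tilde O(d^2)$.
Tsai, Cheng, and Li \citep{TCL} proved that Q-LB-OMD, online mirror descent with the log-det function, has regret $\tilde O(\sqrt{dT})$.
Learning therefore starts after about $d$ rounds instead of $d^2$.
Their proof uses two properties of the loss $-\log\tr(A\rho)$: it is a self-concordant barrier, and it is smooth relative to the log-det function.

A regret bound also limits how much the outcomes reveal about the state.
Tomography must extract about $d^2$ nats, so the bound above forces $\tilde\Omega(d^3)$ single-copy measurements.
A joint measurement needs only $O(d^2)$ copies \citep{Haah,OW}.
Hence the $\sqrt{dT}$ rate must fail once the measuring device has a large quantum memory.
How large must that memory be?

The analysis of Q-LB-OMD does not tell.
A device that stores one copy can run a swap test, whose loss $-\log((1+\tr\rho^2)/2)$ is not convex.
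Moreover, a small memory may stay coherent for the whole game, so the experiment does not split into short blocks.

The question is just as natural for channels, where the device may feed part of its memory into the unknown object.
Write $n$ for the product of the input and output dimensions.
Channel tomography takes $\Theta(n^3/\varepsilon^2)$ queries without quantum memory \citep{BGM} and $\Theta(n^2/\varepsilon^2)$ with unlimited memory \citep{CGOYZ}.
The intermediate regime is posed as an open problem in \citep[Section VI]{BGM} and \citep[Section 1.4]{CO}.

We prove the following for devices with $S$ qubits of memory.
\begin{enumerate}
\item The minimax regret is $\tilde O(\sqrt{dT}\,S^{1/4}+dS)$ for individual sequences.
Together with the generic $\tilde O(d^2)$ bound, this is tight when $T\geq dS^{3/2}$ (Theorem~\ref{thm_regret}).
In particular, the rate of Q-LB-OMD remains attainable against any memory of size polynomial in the number of qubits of the state.
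\item Channel tomography takes $\tilde\Theta(n^3/(\varepsilon^2\min\{\sqrt S,n\}))$ queries (Theorem~\ref{thm_channel}).
Thus $\tilde\Omega(n^2)$ qubits are needed to match unlimited memory, and routing the memory through the channel saves at most logarithmic factors.
\end{enumerate}

Both results rest on one entropy inequality (Lemma~\ref{lem_decouple}).
We use it to bound the \emph{trace} of the Hessian of the loss relative to the Hessian of the log-det function.
A bound on the trace does not suffice for mirror descent, but it is what It\^o's formula needs.
We therefore let the comparator diffuse in the log-det geometry.
The diffusion changes the loss little and makes the comparator nearly low-rank, and there are few low-rank states.

\paragraph{Notation}
We write $\mathcal D_d$ for the set of $d\times d$ density matrices and $\|\cdot\|$, $\|\cdot\|_\Fr$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms.
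The relative entropy $D(\tau\|\sigma)\coloneqq\tr[\tau(\log\tau-\log\sigma)]$ is also used for unnormalized and for classical arguments.
The operator $F_{st}$ swaps tensor factors $s$ and $t$, and $\psi^A$ is the marginal of a state $\psi$ on the factors in $A$.
The letters $C$ and $c$ denote positive absolute constants that may change from line to line.
Tildes hide factors polylogarithmic in $dT$ for regrets and in $n/\varepsilon$ for query complexities.

\section{Related Work}

\subsection{Regret with the Logarithmic Loss}

The $\tilde O(\sqrt{dT})$ bounds of \citep{Lin,TCL} and the logarithmic bounds of \citep{Zimmert,Tseng} concern memoryless measurements.
Li and Tseng \citep{LT} derive a regret lower bound for that setting from tomography lower bounds.
The description of minimax regret by a sum of maximum likelihoods is due to Shtarkov \citep{Shtarkov}, and to Liu, Attias, and Roy \citep{LAR} for adaptively chosen contexts.
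Bounding such sums by chaining goes back to \citep{OH,CL}.

\subsection{Tomography with Limited Coherence}

Chen, Li, and Liu \citep{CLL} studied state tomography with joint measurements on $k$ copies at a time.
Sharp results for that model are now available \citep{PSW,KLMR,NZ}.
It allows no quantum information to pass from one block to the next, and the more general memory model is raised in \citep[Section 1.2]{CLL}.
Lower bounds with a persistent memory are known for estimating observables \citep{CCHL,TS}.
A memory lower bound for nonadaptive tomography of unitaries appears in \citep{Unitary}.

\subsection{Techniques}

Several of our tools are borrowed.
Replacing a register by the maximally mixed state is a standard step in quantum complexity theory \citep{MW}.
Lemma~\ref{lem_causal} adapts Marton's chain-rule argument \citep{Marton}.
Writing the gradient as a sum of one-site marginals and bounding it by a Young diagram follows \citep{CLL}.
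The passage from Fisher information to a tomography lower bound follows Gill and Massar \citep{GM}.
Our diffusion is a continuous-time Dikin walk \citep{KN}, and its role resembles that of Gaussian low-rank rounding \citep{Barvinok}.
The matching constructions use the estimator of Pelecanos, Spilecki, and Wright \citep{PSW}.

\section{Problem Formulations and Preliminaries}

\subsection{Devices with Quantum Memory}

We identify a channel from $\mathbb C^{d_1}$ to $\mathbb C^{d_2}$ with its Choi matrix $J\geq0$, normalized by $\tr_2J=I$.
When $d_1=1$ and $d_2=d$, the channel prepares a state $J=\rho\in\mathcal D_d$.

\begin{definition}
A \emph{device with $S$ qubits of memory} has a register $\mathbb C^{2^S}$ in a fixed initial state.
Its $t$-th round consists of three steps.
\begin{enumerate}
\item It applies a channel from the memory to $\mathcal W\otimes\mathbb C^{d_1}$, where $\mathcal W$ is a workspace of any finite dimension.
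\item The unknown channel acts on $\mathbb C^{d_1}$.
\item It applies an instrument from $\mathcal W\otimes\mathbb C^{d_2}$ to the memory and records the outcome $y_t$, which lies in a finite set.
\end{enumerate}
The first and third steps may depend arbitrarily on $y_1,\ldots,y_{t-1}$.
\end{definition}

Let $p_J(y)$ be the probability of the transcript $y=(y_1,\ldots,y_T)$.
To \emph{cut} a device between two rounds is to replace its memory at that moment by the maximally mixed state.

We call the $t$-th factor of $(\mathbb C^{d_1}\otimes\mathbb C^{d_2})^{\otimes T}$ \emph{site} $t$ and denote its output half by $o_t$.
Consider a state $\sigma$ on an auxiliary system, possibly trivial, followed by some sites.
Let $\sigma_{\leq t}$ be its marginal on everything up to site $t$.
We say $\sigma$ is \emph{causal} if $\sigma_{\leq t}=(\tr_{o_t}\sigma_{\leq t})\otimes I/d_2$ for every site $t$.
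Discarding sites preserves causality.

\begin{lemma}\label{lem_device}
For every device, there are operators $M_y\geq0$ with $p_J(y)=\tr(M_yJ^{\otimes T})$ and the following properties.
\begin{enumerate}
\item The operator $\bar M\coloneqq d_2^{-T}\sum_yM_y$ is a causal state. In particular, $\sum_yM_y=I$ if $d_1=1$.
\item Let $M_y'$ belong to the device obtained by making $N$ cuts. Then $M_y\leq4^{SN}M_y'$, and $M_y'$ is a tensor product across every cut.
\end{enumerate}
\end{lemma}

\begin{proof}
Answer each query by storing the input, returning half of a fresh maximally entangled pair, and storing the other half as $o_t$.
Let $\Psi_y$ be the subnormalized state of the stored registers on transcript $y$.
Tracing a stored pair against $d_2J^\top$ reproduces the channel $J$, so we may take $M_y=d_2^T\Psi_y^\top$.
Causality holds because $o_t$ is fresh and the later operations, summed over outcomes, preserve the trace and do not touch stored registers.

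A cut is the average of the $4^S$ Pauli conjugations of the memory.
One of them is the identity, which gives the inequality.
For fixed $y$, nothing passes through a cut, which gives the product form.
\end{proof}

\subsection{Online Learning Quantum States}

Let $d_1=1$ and $d_2=d\geq2$.
In the $t$-th round, Reality announces the operations of the device for that round.
Learner then announces a distribution $q_t$ on the outcomes, and Reality picks $y_t$.
The transcript may be any sequence that is possible under some state.
The regret is
\[
R_T\coloneqq\sum_{t=1}^T\bigl(-\log q_t(y_t)\bigr)-\min_{\rho\in\mathcal D_d}\bigl(-\log p_\rho(y)\bigr).
\]
We write $R_T^\star(d,S)$ for its minimax value.

\paragraph{Interpretation}
If $S=0$, each instrument is a POVM $\{A_{t,j}\}_j$, and the loss of $\rho$ is $-\sum_t\log\tr(A_{t,y_t}\rho)$.
This is the forecasting problem in \citep{TCL}, where Learner plays $q_t(j)=\tr(A_{t,j}\rho_t)$ with the iterates $\rho_t$ of Q-LB-OMD.

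\begin{lemma}[cf.\ \citep{Shtarkov,LAR}]\label{lem_shtarkov}
The value $R^\star_T(d,S)$ is the supremum of $\log\sum_y\max_\rho p_\rho(y)$ over all $T$-round devices with $S$ qubits of memory.
\end{lemma}

\begin{proof}
Against a fixed device, the forecasts multiply to a distribution $q$ on transcripts.
For some $y$, the ratio $\max_\rho p_\rho(y)/q(y)$ is at least the sum in the statement.

Conversely, assign to each history the supremum, over all continuations of the device, of that sum restricted to transcripts extending the history.
Whatever instrument comes next, the values after its outcomes add up to at most the current value.
Learner forecasts in proportion to these values, and the ratios telescope.
\end{proof}

\subsection{Relative Smoothness in Trace}

Let $h(\rho)=-\log\det\rho$, and let $\{E_\alpha\}$ be an orthonormal basis of the Hermitian matrices.
For a smooth function $f$ on the positive definite matrices, define
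\[
\cL f(\rho)\coloneqq\tr\bigl[\nabla^2h(\rho)^{-1}\nabla^2f(\rho)\bigr]
=\sum_\alpha\frac{\du^2}{\du s^2}f\bigl(\rho^{1/2}(I+sE_\alpha)\rho^{1/2}\bigr)\Big|_{s=0}.
\]
The Hessian of $f(\rho)=-\log\tr(A\rho)$ has rank one.
Its $1$-smoothness relative to $h$, proved in \citep{TCL}, is therefore the statement $\cL f\leq1$.
We will only use upper bounds on $\cL f$, and these do not require convexity.

\section{Main Results}

\subsection{Decoupling across a Memory}

The derivatives of the loss are expectations in a state $\psi_y$ obtained by normalizing $M_y$.
The terms coupling two time intervals involve products of marginals of $\psi_y$.
They are quadratic in $\psi_y$, so knowing the average of $\psi_y$ is not enough.
The following lemma controls the average of such products.

\begin{lemma}\label{lem_decouple}
Fix a partition of the sites into intervals.
Let $N_y\geq0$ be tensor products over these intervals, $\nu$ a distribution on transcripts, and $\psi_y$ states.
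Suppose that $\nu(y)\psi_y\leq\eu^{\kappa(y)}N_y$ for every $y$ in the support of $\nu$.
Then,
\[
D\Bigl(\E_\nu\bigotimes\nolimits_A\psi_y^A\,\Big\|\,\sum\nolimits_yN_y\Bigr)\leq\E_\nu\,\kappa(y),
\]
where $A$ ranges over the intervals.
\end{lemma}

\begin{proof}
Since $N_y$ is a product, $\tr(\psi_y\log N_y)$ depends only on the marginals $\psi_y^A$.
Subadditivity of entropy and operator monotonicity of the logarithm give
\[
D\Bigl(\nu(y)\bigotimes\nolimits_A\psi_y^A\,\Big\|\,N_y\Bigr)
\leq D\bigl(\nu(y)\psi_y\,\|\,N_y\bigr)\leq\nu(y)\kappa(y).
\]
Sum over $y$ and apply data processing to the map that forgets $y$.
\end{proof}

By Lemma~\ref{lem_device}, each cut adds only $S\log4$ to $\kappa$, however long the intervals are.

\subsection{Online Learning Quantum States}

\begin{theorem}\label{thm_regret}
Let $S\geq1$. Then,
\[
R^\star_T(d,S)=\tilde O\bigl(\min\{T,\ \sqrt{dT}\,S^{1/4}+dS,\ d^2\}\bigr).
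\]
If $T\geq d$, then also
\[
R^\star_T(d,S)=\tilde\Omega\bigl(\min\{T,\ \sqrt{dT}\,S^{1/4},\ d^2\}\bigr).
\]
In particular, $R_T^\star(d,S)=\tilde\Theta(\min\{\sqrt{dT}\,S^{1/4},d^2\})$ when $T\geq dS^{3/2}$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app_regret} and the lower bound in Appendix~\ref{app_match}.
The rate arises as follows.
After the device is suitably cut, $\cL$ applied to the cumulative loss is $\tilde O(T\sqrt S)$ on average.
Running the diffusion generated by $\cL/2$ for time about $1/r$ then costs $\tilde O(T\sqrt S/r)$.
It leaves a state of effective rank $\tilde O(r)$, which takes $\tilde O(dr)$ nats to describe.
Balancing the two terms gives the rate.
Since the comparator depends on the transcript, the average bound must tolerate a change of measure.
Proposition~\ref{prop_trace} provides this.

Because the regret bound holds for individual sequences, it yields a strong converse for tomography.
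We use the following packing \citep[Proposition 8]{Pajor}: for $r\leq d/2$, there are at least $\eu^{dr}$ projections of rank $r$ on $\mathbb C^d$ at pairwise Frobenius distance at least $c\sqrt r$.
They are at distance at least $c$ in operator norm and $cr$ in trace norm.

\begin{corollary}
Let $r\leq d/2$, $1\leq S\leq cr/\log^Cd$, and $T\leq c\,dr^2/(\sqrt S\log^Cd)$.
For every $T$-round device with $S$ qubits of memory and every estimator, some state of rank $r$ is estimated to trace-norm error $c$ with probability at most $\eu^{-dr/2}$.
\end{corollary}

\begin{proof}
The success events for the normalized projections in the packing are disjoint.
Their probabilities therefore sum to at most $\sum_y\max_\rho p_\rho(y)$.
This is at most $\eu^{dr/2}$ by Lemma~\ref{lem_shtarkov} and Theorem~\ref{thm_regret}.
\end{proof}

\subsection{Channel Tomography}

\begin{theorem}\label{thm_channel}
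Let $d_1\geq1$, $d_2\geq2$, $n=d_1d_2$, $S\geq1$, and $0<\varepsilon\leq c$.
Consider devices with $S$ qubits of memory whose transcript allows every channel to be estimated to diamond-norm error $\varepsilon$ with probability at least $2/3$.
The least number of rounds of such a device is
\[
\tilde\Theta\left(\frac{n^3}{\varepsilon^2\min\{\sqrt S,n\}}\right).
\]
\end{theorem}

A query is more flexible than a copy of the Choi state, since teleportation simulates the former from the latter only with probability $d_1^{-2}$.
We therefore bound the gradient directly, for arbitrary inputs.
Let $\cT$ be the space of Hermitian $\theta$ with $\tr_2\theta=0$, and put
\[
J_\theta\coloneqq(I+\theta)/d_2,\qquad f_y(\theta)\coloneqq-\log p_{J_\theta}(y).
\]
At $\theta=0$, the Frobenius norm on $\cT$ is the local norm of the log-det function.

\begin{proposition}\label{prop_gradient}
For every $T$-round device with $S\geq0$ qubits of memory and every $\theta\in\cT$ with $\|\theta\|\leq1/2$,
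\[
\E_{y\sim p_{J_\theta}}\|\nabla f_y(\theta)\|_\Fr^2
\leq4T\min\bigl\{n,\ 1+C\sqrt{S\log n}\,\log T\bigr\}.
\]
\end{proposition}

The left side equals the expected trace of $\nabla^2f_y(\theta)$, so this is again smoothness in trace.
The proposition is proved in Appendix~\ref{app_gradient}.
The lower and upper bounds of Theorem~\ref{thm_channel} are proved in Appendices~\ref{app_channel} and~\ref{app_match}.

\section{Concluding Remarks}

We have shown the following.
\begin{enumerate}
\item The $\sqrt{dT}$ regret rate for quantum states does not depend on convexity. For $T\geq dS^{3/2}$, a memory of $S$ qubits multiplies it by $S^{1/4}$, until it reaches $d^2$.
\item The same memory divides the cost of channel tomography by $\min\{\sqrt S,n\}$.
\end{enumerate}

Three questions are left open.
Our regret bounds need not match when $d\sqrt S<T<dS^{3/2}$, and we suspect that the term $dS$ can be removed.
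Unlike Q-LB-OMD, the forecaster of Lemma~\ref{lem_shtarkov} is improper and has no known efficient implementation.
Finally, we have not treated channels of small Kraus rank.

\appendix

\section{Proof of the Upper Bound in Theorem~\ref{thm_regret}}\label{app_regret}

\subsection{Young Diagrams}

We use the following standard facts \citep{Fulton,OV,OW}.
The space $(\mathbb C^d)^{\otimes k}$ splits into isotypic components indexed by Young diagrams $\lambda$.
Their projections commute with all permutations and all tensor powers.
Call the larger of the lengths of the first row and first column the \emph{extent} of $\lambda$.
\begin{enumerate}
\item[(Y1)] For a unit vector $v$, the operator $\sum_t(vv^*)_t$ is at most the extent of $\lambda$ on the component $\lambda$.
\item[(Y2)] The Jucys--Murphy elements $Y_t\coloneqq\sum_{s<t}F_{st}$ commute.
Their joint eigenvalues correspond to chains $\lambda^1\subset\dots\subset\lambda^k$, where $\lambda^t$ is the diagram of the first $t$ sites and is determined by $Y_1,\ldots,Y_t$.
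Moreover, $|Y_t|$ is at most the extent of $\lambda^t$.
\item[(Y3)] If two disjoint sets of sites have diagrams of extents $m$ and $m'$, every diagram that occurs for their union has extent at most $m+m'$.
This follows from the Littlewood--Richardson rule.
\item[(Y4)] Under $\rho^{\otimes k}$, the lengths of the first row and first column are distributed as those of the longest weakly increasing and longest strictly decreasing subsequences of $k$ independent letters drawn from the spectrum of $\rho$.
\end{enumerate}

Let $\mathsf s_q(\rho)$ and $\mathsf a_q(\rho)$ be the traces of $\rho^{\otimes q}$ on the symmetric and antisymmetric subspaces.
For a state $\rho$, they are the probabilities that $q$ letters are weakly increasing and strictly decreasing, respectively.
In particular, $\mathsf a_q(\rho)\leq1/q!$.
If $\|\rho\|\leq a$, expanding the symmetrizer and using $\tr\rho^j\leq a^{j-1}$ gives
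\begin{equation}\label{eq_sym}
\mathsf s_q(\rho)\leq\frac1{q!}\prod_{i=0}^{q-1}(1+ia)\leq a^q(\eu q)^{1/a}.
\end{equation}
For a set $A$ of sites, put $\Gamma_A\coloneqq\sum_{s,t\in A,\,s<t}F_{st}$.

\begin{lemma}\label{lem_mgf}
Let $P$ project onto the diagrams of extent at most $L$ on a set $A$ of $k$ sites.
If $\rho\in\mathcal D_d$ and $\|\rho\|\leq6/L$, then $\tr(P\rho^{\otimes k}\eu^{\pm\Gamma_A/L})\leq\exp(7k^2/L^2)$.
\end{lemma}

\begin{proof}
View $Y_1,\ldots,Y_k$ as random variables under $\rho^{\otimes k}$, so that $\Gamma_A=\sum_tY_t$.
Let $\mathcal A_t$ be the event that $\lambda^t$ has extent at most $L$.
These events decrease in $t$.
Condition on values of $Y_1,\ldots,Y_t$ in $\mathcal A_t$.
The first $t+1$ sites are then in a state $\phi\otimes\rho$.
Write $\rho_s$ for $\rho$ acting on site $s$.
Since $F_{s,t+1}F_{s',t+1}=F_{ss'}F_{s,t+1}$ for $s\neq s'$, the conditional moments are
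\[
\E\,Y_{t+1}=\sum_{s\leq t}\tr(\phi\rho_s),\qquad
\E\,Y_{t+1}^2=t+\sum_{s\leq t}\tr\Bigl[\phi\Bigl(\sum_{s'\leq t,\,s'\neq s}F_{ss'}\Bigr)\rho_s\Bigr].
\]
The first lies in $[0,6t/L]$.
Each inner sum is conjugate to $Y_t$ by a permutation, so it has norm at most $L$ on the component supporting $\phi$.
Hence the second moment is at most $7t$.

On $\mathcal A_{t+1}$, the variable $z=\pm Y_{t+1}/L$ satisfies $\eu^z\leq1+z+z^2$, and the right side is always positive.
The conditional mean of $\mathbf 1_{\mathcal A_{t+1}}\eu^z$ is thus at most $1+13t/L^2$.
Multiply these bounds over $t<k$.
\end{proof}

\subsection{Reductions}

For a sufficiently large absolute constant $C_0$, set
\[
\Lambda\coloneqq\lceil C_0\log(4dT)\rceil,\qquad
b\coloneqq\max\{S,\Lambda^2\},\qquad
\ell\coloneqq\lceil8\sqrt b\rceil.
\]
The constants $C$ below do not depend on $C_0$.
We will show that, for every device and every integer $r\geq\Lambda b$,
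\begin{equation}\label{eq_goal}
\log\sum_y\max_\rho p_\rho(y)\leq C\bigl(dr\Lambda^6+T\sqrt b/r\bigr).
\end{equation}
The choice $r=\Lambda b+\lceil(T\sqrt b/d)^{1/2}\rceil$ then gives $\tilde O(\sqrt{dT}\,S^{1/4}+dS)$.

\paragraph{Nets}
Let $\delta=1/(10dT)$.
For $m\geq1$, take a $\delta/(2d)$-net in operator norm of the states of rank at most $m$.
Let $\cG_m$ consist of the states $(\zeta+\delta I/d)/(1+\delta)$ with $\zeta$ in this net.
A volume bound on $d\times m$ factors allows $\log|\cG_m|\leq Cdm\Lambda$.

Suppose that all eigenvalues of a state $\rho$ after the $m$-th are at most $\delta^3$.
Then $\rho$ is within $\delta/d$ of some $\zeta$, and the corresponding $\hat\rho\in\cG_m$ satisfies
\begin{equation}\label{eq_round}
\rho^{\otimes T}\leq\eu\,\hat\rho^{\otimes T},\qquad\|\hat\rho\|\leq(1+2\delta)\|\rho\|.
\end{equation}

Taking $m=d$ gives $R_T^\star\leq Cd^2\Lambda$, and $\rho\leq I$ gives $R_T^\star\leq T\log d$.
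These are the other two upper bounds in the theorem.
They also imply \eqref{eq_goal} unless $r\leq d\leq T$, which we now assume.
By adding idle rounds, we make $T$ a multiple of $b$.

\paragraph{Removing large eigenvalues}
Write $\rho=\rho'+\rho''$, where $\rho'$ carries the $r$ largest eigenvalues.
Choose $\eta\in\cG_r$ with $\rho'/\tr\rho'\leq(1+\delta)\eta$.
Define a channel from $\mathbb C^d\oplus\mathbb C^r$ to $\mathbb C^d$ by $\Phi_\eta(\xi)=\xi_{11}+(\tr\xi_{22})\eta$.
The state $\xi=\rho''\oplus(\tr\rho')I/r$ satisfies $\|\xi\|\leq1/r$ and $\rho\leq(1+\delta)\Phi_\eta(\xi)$.

Applying $\Phi_\eta$ to each incoming copy needs no memory, and summing over $\eta$ adds at most $Cdr\Lambda$ to the logarithm in \eqref{eq_goal}.
It therefore suffices to prove \eqref{eq_goal} in dimension $d+r$ with the maximum restricted to $\|\rho\|\leq1/r$.
We rename this dimension $d$ and define $\delta$ and the nets accordingly.
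Both $d$ and $T$ have at most doubled, and we keep $\Lambda$.

\paragraph{Patterns}
Divide the sites into consecutive \emph{blocks} of length $b$.
On a block, let $\Pi_\ell$ project onto the diagrams of extent at most $\ell$.
For $\ell<m\leq b$, let $\Pi_m$ project onto those of extent exactly $m$.
If $\|\rho\|\leq1/b$ and $m>\ell$, then (Y4) and \eqref{eq_sym} give
\[
\tr(\Pi_m\rho^{\otimes b})\leq2\binom bm\frac{2^m}{m!}\leq2\Bigl(\frac{2\eu^2b}{m^2}\Bigr)^m\leq\eu^{-m}.
\]
A \emph{pattern} assigns to each block $i$ a \emph{weight} $w_i\in\{\ell,\ldots,b\}$.
Given a pattern, put
\[
\Pi\coloneqq\bigotimes_i\Pi_{w_i},\qquad w\coloneqq\sum_iw_i,\qquad W\coloneqq\sum_{i:\,w_i>\ell}w_i.
\]
Then,
\begin{equation}\label{eq_rare}
w\leq9T/\sqrt b+W,\qquad\text{and}\qquad\tr(\Pi\rho^{\otimes T})\leq\eu^{-W}\ \text{ if }\|\rho\|\leq1/b.
\end{equation}

Group the blocks greedily into \emph{segments} of total weight at most $r$, and cut the device between segments.
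Every segment except the last has weight above $r/2$, so there are at most $2w/r$ cuts.
Let $M_y'$ belong to the cut device, and define
\[
\tilde p_\rho(y)\coloneqq\tr(M_y'\Pi\rho^{\otimes T}),\qquad
\tilde f_y(\rho)\coloneqq-\log\tilde p_\rho(y).
\]
For a state $\rho$, the total mass of $\tilde p_\rho$ is at most one.
Hence $D(\nu\|\tilde p_\rho)\geq0$ for every distribution $\nu$.
The projections $\Pi$ sum to the identity and commute with $\rho^{\otimes T}$, so Lemma~\ref{lem_device} gives
\begin{equation}\label{eq_patterns}
p_\rho(y)\leq\sum_{\text{patterns}}\eu^{3bw/r}\,\tilde p_\rho(y).
\end{equation}
We fix a pattern until the last step of the proof.

\subsection{Smoothness in Trace}

\begin{proposition}\label{prop_trace}
Let $\rho$ be a positive definite state with $\|\rho\|\leq3/r$.
Let $\nu$ be a distribution with $K\coloneqq D(\nu\|\tilde p_\rho)<\infty$.
Then,
\[
\E_\nu\,\cL\tilde f_y(\rho)\leq C\Lambda^2(bw+rK).
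\]
\end{proposition}

\begin{proof}
Put $\sigma=\Pi\rho^{\otimes T}$ and $\psi=\psi_y=\sigma^{1/2}M_y'\sigma^{1/2}/\tilde p_\rho(y)$.
Replacing $\rho$ by $\rho^{1/2}(I+sE)\rho^{1/2}$ multiplies $\tilde p_\rho(y)$ by $\tr[\psi(I+sE)^{\otimes T}]$.
Since $\sum_\alpha E_\alpha\otimes E_\alpha$ is the swap, differentiating twice gives
\begin{equation}\label{eq_pairs}
\cL\tilde f_y(\rho)=\sum_t\|\psi^t\|_\Fr^2+\sum_{s\neq t}\bigl[\tr(\psi^s\psi^t)-\tr(\psi F_{st})\bigr].
\end{equation}
Pairs in different segments contribute zero, because $\psi$ is a product over segments.

The terms within block $i$, whose sites we call $A$, sum to $\|G\|_\Fr^2-2\tr(\psi\Gamma_A)$ with $G=\sum_{t\in A}\psi^t$.
We have $\tr G=b$, and $0\leq G\leq w_iI$ by (Y1).
By (Y2), $|\tr(\psi\Gamma_A)|\leq bw_i$.
All blocks together thus contribute at most $3bw$.

For the remaining pairs, build a balanced binary tree on the blocks of each segment.
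An internal node with children $A$ and $B$ contributes
\[
2\tr\bigl[(\psi^A\otimes\psi^B-\psi^{A\cup B})H_{A,B}\bigr],\qquad
H_{A,B}\coloneqq\Gamma_{A\cup B}-\Gamma_A-\Gamma_B.
\]
Sort the nodes of all trees into at most $\Lambda^2$ classes.
The nodes in a class have the same depth and have weights in $(L/2,L]$ for a common power of two $L\leq2r$.
Fix a class with $N$ nodes, and let $H$ be the sum of their operators $H_{A,B}$.
The nodes are disjoint, so $NL\leq2w$.

A node of the class has at most $Lb/\ell\leq L\sqrt b/8$ sites.
By (Y3), the diagrams of $A$, $B$, and $A\cup B$ have extent at most $L$ on the range of $\Pi$.
The operators $\Gamma_{A\cup B}$, $\Gamma_A$, $\Gamma_B$, $\Pi$, and $\rho^{\otimes T}$ commute.
Apply H\"older's inequality with three equal exponents and Lemma~\ref{lem_mgf} at each node.
As $\sigma$ is a product of subnormalized states over blocks, we get
\[
\tr\bigl(\sigma\eu^{\pm H/(3L)}\bigr)\leq\eu^{bN}.
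\]

Now make up to $3N$ further cuts, at the ends of all the children in the class.
Let $\tau=\E_\nu\psi_y$.
Let $\tau'$ be the average of the product of the marginals of $\psi_y$ over the resulting intervals.
Apply Lemma~\ref{lem_decouple} with $N_y=\sigma^{1/2}M''_y\sigma^{1/2}$, where $M_y''$ belongs to the further cut device, and with $\kappa(y)=\log(\nu(y)/\tilde p_\rho(y))+3SN\log4$.
This gives $D(\tau'\|\sigma)\leq K+5bN$.
With the trivial partition and no further cuts, the lemma gives $D(\tau\|\sigma)\leq K$.

The Gibbs variational principle and the Golden--Thompson inequality imply $\tr(\tau Z)\leq D(\tau\|\sigma)+\log\tr(\sigma\eu^Z)$ for Hermitian $Z$.
The class therefore contributes
\[
2\tr[(\tau'-\tau)H]\leq6L(2K+7bN)\leq24rK+84bw
\]
to the expectation of \eqref{eq_pairs}.
Sum over the classes.
\end{proof}

\subsection{Lowering the Rank}

\begin{lemma}\label{lem_rank}
Let $r\Lambda^5\leq m<d$ and $1/r\leq a\leq2/r$.
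Let $\rho$ be a positive definite state with $\|\rho\|\leq a$, and let $K=D(\nu\|\tilde p_\rho)<\infty$.
Then, some $\rho'\in\cG_m$ satisfies $\|\rho'\|\leq\eu^{5/\Lambda}a$ and
\[
D(\nu\|\tilde p_{\rho'})\leq K+\frac{C\Lambda^3}m(bw+rK)+1.
\]
\end{lemma}

\begin{proof}
Let $(\xi_s)$ be the diffusion with generator $\cL/2$ started at $\rho$.
Explicitly, take independent Brownian motions $B_\alpha,B_\alpha'$ and solve the linear equation
\[
\du g=\tfrac12\,g\sum_\alpha E_\alpha(\du B_\alpha+\mathrm i\,\du B'_\alpha),\qquad g_0=\rho^{1/2}.
\]
Then $\xi_s=\eu^{-sd/2}g_sg_s^*$ is positive definite and has all moments.
Since swaps act as $\pm1$ on the symmetric and antisymmetric subspaces,
\begin{equation}\label{eq_eigen}
\tfrac12\cL\,\mathsf s_q=\tbinom q2\mathsf s_q,\qquad
\tfrac12\cL\,\mathsf a_q=-\tbinom q2\mathsf a_q.
\end{equation}

Run the process until time $u=\Lambda/m$, and consider three bad events.
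\begin{enumerate}
\item At some time, $\|\xi_s\|\geq\eu^{3/\Lambda}a$.
Take $q=r\Lambda^2$.
The submartingale $\mathsf s_q(\xi_s)$ dominates $\|\xi_s\|^q$.
By \eqref{eq_sym} and \eqref{eq_eigen}, its final mean is at most $a^q\eu^{r/2+r\Lambda}$.
Doob's inequality bounds the probability of this event by $\eu^{r/2+r\Lambda-3r\Lambda}\leq\eu^{-\Lambda}$.
\item At some time, $\tr\xi_s\leq\eu^{-1/\Lambda}$.
The trace is a martingale.
Its square is $\mathsf s_2+\mathsf a_2$, so its final variance is at most $\eu^u-1$.
The probability is at most $8u\Lambda^2$.
\item The $(m+1)$-th eigenvalue of $\xi_u$ exceeds $\eu^{-\Lambda/4}$.
The $(m+1)$-th power of that eigenvalue is at most $\mathsf a_{m+1}(\xi_u)$, whose mean is at most $\eu^{-\Lambda(m+1)/2}$ by \eqref{eq_eigen}.
The probability is at most $\eu^{-\Lambda}$.
\end{enumerate}
Their total probability is at most $\beta\coloneqq10\Lambda^3/m\leq1/2$.

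Stop the process if one of the first two events occurs, and let $\bar\xi_s$ be the stopped process divided by its trace.
Then $\|\bar\xi_s\|\leq\eu^{4/\Lambda}a\leq3/r$.
For every positive definite $\xi$,
\[
D(\nu\|\tilde p_{\xi/\tr\xi})=\E_\nu\log\nu(y)+\E_\nu\tilde f_y(\xi)+T\log\tr\xi.
\]
Here $\cL\log\tr\xi\leq0$, and $\cL\tilde f_y(\xi)$ does not change when $\xi$ is rescaled.
The first derivatives in the directions $\xi^{1/2}E_\alpha\xi^{1/2}$ are bounded, so the stochastic integral in It\^o's formula has mean zero.
Put $K_s=\E\,D(\nu\|\tilde p_{\bar\xi_s})$.
Proposition~\ref{prop_trace} gives
\[
K_s\leq K+C\Lambda^2\int_0^s(bw+rK_{s'})\,\du s'.
\]
Since $\Lambda^2ru\leq\Lambda^{-2}$, Gr\"onwall's inequality yields $K_u\leq K+C\Lambda^3(bw+rK)/m$.

The relative entropies are non-negative.
Hence some path avoids all three bad events and has $D(\nu\|\tilde p_{\bar\xi_u})\leq(1+2\beta)K_u$.
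On this path, the eigenvalues of $\bar\xi_u$ after the $m$-th are at most $2\eu^{-\Lambda/4}\leq\delta^3$.
Let $\rho'$ be its rounding as in \eqref{eq_round}.
This adds at most one to the relative entropy.
\end{proof}

\subsection{Chaining}

Let $Z=\sum_y\max_{\|\rho\|\leq1/r}\tilde p_\rho(y)$, which we may assume positive.
Let $\nu(y)$ be the $y$-th term divided by $Z$.
Let $m_0>\dots>m_k=r\Lambda^5$ be the shortest sequence with $m_j=2m_{j+1}$ and $m_0\geq d$.
Then $k\leq\log_2d$.

We construct maps $y\mapsto\rho_j(y)\in\cG_{m_j}$ with $\|\rho_j(y)\|\leq\eu^{5(j+1)/\Lambda}/r\leq2/r$, and track
\[
L_j\coloneqq\E_\nu\log\frac{\nu(y)}{\tilde p_{\rho_j(y)}(y)}.
\]
Let $\rho_0(y)$ be the rounding of a maximizer for $y$.
By \eqref{eq_round}, $L_0\leq1-\log Z$.

Given $\rho_j$, apply Lemma~\ref{lem_rank} with $m=m_{j+1}$ to each value $\rho$ of $\rho_j$ and the conditional distribution $\nu(\cdot\mid\rho_j=\rho)$.
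On that event, define $\rho_{j+1}$ to be the resulting $\rho'$.
The average of the conditional relative entropies $K$ equals $L_j$ plus the entropy of $\rho_j$, so it is at most $L_j+Cdm_j\Lambda$.
Consequently, as long as $L_j\leq W$,
\begin{equation}\label{eq_step}
L_{j+1}-L_j\leq\frac{C\Lambda^3}{m_{j+1}}(bw+rW)+Cdr\Lambda^4.
\end{equation}

At the last scale, \eqref{eq_rare} gives $\sum_y\tilde p_{\rho_k(y)}(y)\leq|\cG_{m_k}|\eu^{-W}$.
Jensen's inequality then gives $L_k\geq W-Cdr\Lambda^6$.
Sum \eqref{eq_step} up to the first index at which $L_j>W$, or up to $k$ if there is none.
In either case,
\[
\log Z\leq1-L_0\leq Cdr\Lambda^6-W+\frac C{\Lambda^2}\Bigl(\frac{bw}r+W\Bigr).
\]
Using $w\leq9T/\sqrt b+W$ and $b/r\leq1/\Lambda$, we obtain
\[
\frac{3bw}r+\log Z\leq Cdr\Lambda^6+\frac{CT\sqrt b}r-\frac W2.
\]
Finally, since $\ell\geq8\Lambda$,
\[
\sum_{\text{patterns}}\eu^{-W/2}\leq\Bigl(1+\sum_{m>\ell}\eu^{-m/2}\Bigr)^{T/b}\leq\eu.
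\]
With \eqref{eq_patterns}, this proves \eqref{eq_goal}.
The upper bound follows from Lemma~\ref{lem_shtarkov}.

\section{Proof of Proposition~\ref{prop_gradient}}\label{app_gradient}

\subsection{Two Inequalities for Causal States}

\begin{lemma}\label{lem_causal}
Let $\sigma$ be a causal state on an auxiliary system and $k$ sites, and let $\tau$ be any state on the same space.
Put $\tau_t=\tau_{\leq t}$ and $\tau_t'=(\tr_{o_t}\tau_t)\otimes I/d_2$.
Let $O_t$ act on the systems up to site $t$ and satisfy
\[
\tr_{o_t}O_t=0,\qquad\tr(\tau_tO_tO_t^*)\leq v,\qquad\tr(\tau_t'O_t^*O_t)\leq v.
\]
Then, $\sum_t|\tr(\tau_tO_t)|\leq2\sqrt{kvD(\tau\|\sigma)}$.
\end{lemma}

\begin{proof}
Causality and data processing give
\begin{align*}
D(\tau_t\|\sigma_{\leq t})&=D(\tau_t\|\tau_t')+D(\tr_{o_t}\tau_t\,\|\tr_{o_t}\sigma_{\leq t})\\
&\geq D(\tau_t\|\tau_t')+D(\tau_{t-1}\|\sigma_{\leq t-1}).
\end{align*}
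Hence $\sum_tD(\tau_t\|\tau_t')\leq D(\tau\|\sigma)$.

Put $\Delta_t=\sqrt{\tau_t}-\sqrt{\tau_t'}$.
Relative entropy dominates the Petz--R\'enyi divergence of order $1/2$, so
\[
\|\Delta_t\|_\Fr^2\leq-2\log\tr\bigl(\sqrt{\tau_t}\sqrt{\tau'_t}\bigr)\leq D(\tau_t\|\tau_t').
\]
We have $\tr(\tau_t'O_t)=0$ and $\tau_t-\tau_t'=\Delta_t\sqrt{\tau_t}+\sqrt{\tau_t'}\Delta_t$.
The Cauchy--Schwarz inequality gives $|\tr(\tau_tO_t)|\leq2\sqrt v\,\|\Delta_t\|_\Fr$.
Apply it once more to the sum over $t$.
\end{proof}

In the rest of this appendix, $\{E_\alpha\}$ is an orthonormal basis of $\cT$.
On two sites, define
\[
\tilde F\coloneqq\sum_\alpha E_\alpha\otimes E_\alpha=F^{\mathrm{in}}\otimes(F^{\mathrm{out}}-I/d_2),
\]
where $F^{\mathrm{in}}$ and $F^{\mathrm{out}}$ swap the input and output halves.
Then $\|\tilde F\|\leq2$, and the partial trace of $\tilde F$ over either output is zero.

\begin{lemma}\label{lem_probe}
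Let $\sigma$ be a causal state on sites $1,\ldots,k$.
Let $\tau$ be any extension of $\sigma$ to one more site, labeled $0$.
Then, $\tr[\tau(\sum_{s=1}^k\tilde F_{s0})^2]\leq Ck\log n$.
\end{lemma}

\begin{proof}
Put $Z_j=\sum_{s=1}^j\tilde F_{s0}$.
Let $v$ be the maximum of $\tr(\tau Z_j^2)$ over $j\leq k$ and over all extensions $\tau$ of $\sigma_{\leq j}$ to site $0$.
The bound $v$ also holds for positive operators whose marginal is at most $\sigma_{\leq j}$, since these can be completed to extensions.

Take $j$ and $\tau$ attaining $v$, and expand
\[
Z_j^2=\sum_{s\leq j}\bigl(\tilde F_{s0}^2+O_s+O_s^*\bigr),\qquad O_s\coloneqq Z_{s-1}\tilde F_{s0}.
\]
We apply Lemma~\ref{lem_causal} with site $0$ as the auxiliary system and $(I/n)\otimes\sigma_{\leq j}$ as the causal state.
The relative entropy is $\log n$ minus the conditional entropy of site $0$, so it is at most $2\log n$.
Clearly $\tr_{o_s}O_s=0$ and $\tr(\tau_sO_sO_s^*)\leq4v$.
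The marginal of $\tilde F_{s0}\tau_s'\tilde F_{s0}$ on sites $1,\ldots,s-1$ is at most $4\sigma_{\leq s-1}$, so $\tr(\tau_s'O_s^*O_s)\leq4v$ too.
We obtain $v\leq4k+8\sqrt{2kv\log n}$, and the claim follows.
\end{proof}

\subsection{Bounding the Gradient}

Notice that $J_{\theta+E}=(J_{2\theta}+J_{2E})/2$ and that $J_{2\theta}$ is a channel.
Modify the device so that, with probability $1/2$ in each round, it uses the known channel $J_{2\theta}$ in place of the unknown one and does not record which it used.
This needs no further memory.
The likelihood of the new device at $2E$ equals that of the old one at $\theta+E$.
It thus suffices to prove the bound at $\theta=0$ without the factor $4$.

Put $\psi_y=M_y/\tr M_y$, so that $\E\,\psi_y=\bar M$.
Then $-\nabla f_y(0)=\sum_tx_t$, where $x_t$ is the orthogonal projection of $\psi_y^t$ onto $\cT$.
We have
\[
\|x_t\|_\Fr\leq1,\qquad\langle x_s,x_t\rangle=\tr[(\psi_y^s\otimes\psi_y^t)\tilde F].
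\]
Let $E_\alpha^{(t)}$ denote $E_\alpha$ acting on site $t$.
A squared mean is at most a second moment, so
\[
\E\Bigl\|\sum_tx_t\Bigr\|_\Fr^2\leq\sum_\alpha\tr\Bigl[\bar M\Bigl(\sum_tE_\alpha^{(t)}\Bigr)^2\Bigr]\leq Tn.
\]
The last step uses $\sum_\alpha E_\alpha^2\leq nI$ and the fact that the cross terms vanish by causality.

For the other bound, let $A$ and $B$ be adjacent intervals with $A$ first.
Cut the device at their three ends, and let $\sigma$ be the marginal on $A\cup B$ of the causal state of the cut device.
Put $\tau=\E(\psi_y^A\otimes\psi_y^B)$.
Lemmas~\ref{lem_device} and~\ref{lem_decouple} and data processing give $D(\tau\|\sigma)\leq3S\log4$.

Apply Lemma~\ref{lem_causal} with $A$ as the auxiliary system and $O_t=\sum_{s\in A}\tilde F_{st}$ for $t\in B$.
Both $\tau_t$ and $\tau_t'$ have the causal marginal $\bar M^A$.
Lemma~\ref{lem_probe} therefore allows $v=C|A|\log n$, and
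\[
\E\sum_{s\in A,\,t\in B}\langle x_s,x_t\rangle=\sum_{t\in B}\tr(\tau_tO_t)\leq C\sqrt{|A||B|S\log n}.
\]
Sum this over the pairs of siblings in a balanced binary tree on the $T$ sites.
Each of the $\lceil\log_2T\rceil$ levels contributes at most $CT\sqrt{S\log n}$.
The diagonal terms contribute at most $T$.

\section{Proof of the Lower Bound in Theorem~\ref{thm_channel}}\label{app_channel}

Let $N=\dim\cT=d_1^2(d_2^2-1)\geq3n^2/4$, and let $0<R\leq1/2$.
Let $\gamma$ be the centered Gaussian density on $\cT$ with variance $v=cR^2/n$ in each coordinate.
A standard Gaussian Hermitian matrix has expected norm at most $C\sqrt n$.
By Jensen's inequality, the same holds for its projection onto $\cT$.
Hence $\E_\gamma\|\theta\|\leq R/4$ if $c$ is small.

Let $\chi$ equal $1$ on $[0,R/2]$, equal $0$ on $[R,\infty)$, and be linear in between.
Take the prior $\pi(\theta)\propto\chi(\|\theta\|)^2\gamma(\theta)$.
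Its normalizing constant is at least $1/2$, and $\chi(\|\theta\|)$ is $(2/R)$-Lipschitz in the Frobenius norm.
Therefore,
\[
\int\frac{\|\nabla\pi\|_\Fr^2}\pi\leq4\Bigl(\frac Nv+\frac{16}{R^2}\Bigr)\leq\frac{Cn^3}{R^2}.
\]
Let $V$ be the bound in Proposition~\ref{prop_gradient}.
The van Trees inequality \citep{GL} gives, for every estimator $\hat\theta$,
\begin{equation}\label{eq_vt}
\E\|\hat\theta-\theta\|_\Fr^2\geq\frac{N^2}{V+Cn^3/R^2}.
\end{equation}
Indeed, integration by parts gives $\E\langle\hat\theta-\theta,\nabla\log(\pi(\theta)p_{J_\theta}(y))\rangle=N$.
The gradients of $\log\pi$ and $\log p_{J_\theta}(y)$ are uncorrelated, so \eqref{eq_vt} follows by Cauchy--Schwarz.

Suppose that $T$ rounds suffice for error $\varepsilon$.
Fix a small absolute constant $\eta$ and set $R=\varepsilon/\eta$.
Repeat the experiment $O(\log(1/\eta))$ times, and select an estimate within $2\varepsilon$ of a majority of the estimates.
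With probability at least $1-\eta$, the selected estimate has diamond-norm error at most $3\varepsilon$.
Its Choi matrix then has trace-norm error at most $3d_1\varepsilon$.

Let $J_{\hat\theta}$ be nearest to it in trace norm subject to $\hat\theta\in\cT$ and $\|\hat\theta\|\leq R$.
We always have $\|\hat\theta-\theta\|\leq2R$, and on success $\|\hat\theta-\theta\|_1\leq6n\varepsilon$.
Thus,
\[
\E\|\hat\theta-\theta\|_\Fr^2\leq12n\varepsilon R+4\eta nR^2=16\eta nR^2.
\]
For small $\eta$, this contradicts \eqref{eq_vt} unless the repeated experiment has $V\geq n^3/R^2$.
We conclude that
\[
T\min\bigl\{n,\ 1+\sqrt{S\log n}\,\log T\bigr\}\geq c\,n^3/\varepsilon^2,
\]
which is the lower bound.

\section{The Matching Constructions}\label{app_match}

We use two known results.
The first is \citep[Theorems 1.3 and 1.4]{PSW}.
A joint measurement on $k$ copies of $\rho\in\mathcal D_n$ yields an unbiased Hermitian estimator $\hat\rho$ with
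\[
\E(\hat\rho\otimes\hat\rho)=\frac{k-1}k\rho\otimes\rho+\frac1k(\rho\otimes I+I\otimes\rho)F+\frac\mu{k^2}F-Q.
\]
Here $F$ is the swap, $\mu$ is the expected length of the first column of the diagram under $\rho^{\otimes k}$, and $Q$ is a positive combination of operators $(P\otimes P)F$ with $P\geq0$.
By (Y4), the first column has length at least $m$ with probability at most $\binom km/m!$, so $\mu\leq C\sqrt k$.
By Carath\'eodory's theorem, a measurement with finitely many outcomes has the same two moments for every $\rho$.

The second is \citep[Theorem 3.1]{Minsker}.
Given $N$ independent samples of an $n\times n$ Hermitian matrix $Y$ and a bound $\|\E\,Y^2\|\leq v$, one can estimate $\E\,Y$ to operator-norm error $C\sqrt{v\log(2n/\beta)/N}$ with probability at least $1-\beta$.

\begin{lemma}\label{lem_estimate}
Let $1/n\leq\eta\leq1$ and $0<\varepsilon\leq1/4$.
Joint measurements on $k$ copies at a time, using
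\[
C\varepsilon^{-2}\log^2(2n)\Bigl(k+\frac n\eta+\frac n{\eta^2\sqrt k}\Bigr)
\]
copies in total, yield $\tilde\rho$ with $\pm(\tilde\rho-\rho)\leq\varepsilon(\rho+\eta I)$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Suppose first that we know a matrix $B$ with $\rho+\eta I\leq B\leq3(\rho+\eta I)$.
The linear map $X\otimes X'\mapsto XB^{-1}X'$ sends $(X\otimes X')F$ to $\tr(B^{-1}X')X$.
Apply it to the second-moment formula, and use $\tr B^{-1}\leq n/\eta$ and $\tr(B^{-1}\rho)\leq n$.
For $Y=B^{-1/2}\hat\rho B^{-1/2}$, this gives
\[
\|\E\,Y^2\|\leq1+\frac{2n}{k\eta}+\frac{Cn}{k^{3/2}\eta^2}.
\]
Estimating $\E\,Y$ to error $\varepsilon/3$ yields the required $\tilde\rho$.

The matrix $2\tilde\rho+\eta I$ is then a valid $B$ for $\eta/2$.
Start from $B=2I$ at $\eta=1$ and halve $\eta$ until the target is reached.
Take a union bound over the $O(\log(2n))$ phases.
\end{proof}

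A device with $S$ qubits can measure $k$ copies of an $n$-dimensional state jointly whenever $k\leq k_n\coloneqq1+\lfloor S/\lceil\log_2n\rceil\rfloor$.

\paragraph{Upper bound in Theorem~\ref{thm_channel}}
One query on half of a maximally entangled pair gives a copy of $\rho=J/d_1$.
Apply Lemma~\ref{lem_estimate} with $\eta=1/n$ and $k=\min\{k_n,n^2\}$.
It uses $\tilde O(n^3/(\varepsilon^2\sqrt k))$ queries and returns $\tilde J=d_1\tilde\rho$ with
\[
\pm(\tilde J-J)\leq\varepsilon(J+I/d_2).
\]
The right side is $\varepsilon$ times a sum of two channels, so the diamond-norm error is at most $2\varepsilon$.
Passing to the nearest channel at most doubles this error.
Rescale $\varepsilon$.

\paragraph{Lower bound in Theorem~\ref{thm_regret}}
Let $1\leq r\leq d/2$, and divide the projections in the packing by $r$.
Apply Lemma~\ref{lem_estimate} with $n=d$, $\eta=1/r$, $k=\min\{k_d,r^2\}$, and a small constant $\varepsilon$.
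It identifies each of these states with probability at least $2/3$ provided that
\begin{equation}\label{eq_enough}
T\geq C\log^2(2d)\,dr\max\{1,r/\sqrt{k_d}\}.
\end{equation}
Then $\sum_y\max_\rho p_\rho(y)\geq\frac23\eu^{dr}$, so $R_T^\star\geq dr/2$ by Lemma~\ref{lem_shtarkov}.
Taking the largest admissible $r$ gives the claimed bound.

If \eqref{eq_enough} fails for $r=1$, then $d\leq T\leq Cd\log^2(2d)$.
In that case, measure $m=\max\{1,\lfloor d/3\rfloor\}$ copies in a fixed basis.
The transcripts with distinct outcomes contribute at least $d(d-1)\cdots(d-m+1)/m^m\geq2^m$ to the sum in Lemma~\ref{lem_shtarkov}.
Hence $R_T^\star=\Omega(d)=\tilde\Omega(T)$.

\end{document}
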